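\documentclass[10pt,letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\G}{\mathbf{G}_0}
\newcommand{\Hh}{\mathbf{H}_0}
\newcommand{\ds}{\mathbf{d}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lap}{\lambda_{\mathrm{ap}}}
\newcommand{\lper}{\lambda_{\mathrm{per}}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Converse Homogeneity Theorem for Accelerated Sampled-Data Stabilization of Switched Linear MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
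\maketitle

\begin{abstract}
Generalized homogeneity is known to be sufficient for accelerated stabilization. This paper proves a converse for disturbance-free switched linear systems with $n$ states, finitely many modes and arbitrary switching, controlled through a zero-order hold. If the sampling intervals are at most $h$ and are not known in advance, the best decay rate over all causal controllers is $(c^*+o(1))/h$ as $h\to0$, where $c^*$ is the best rate of a homogeneous approximation of the plant at $h=1$. This constant is positive exactly when one such approximation is stabilizable, which is equivalent to a decidable subspace condition. Otherwise the best rate is $O(h^{-1+1/n})$, even under periodic sampling. For every $n\ge2$, a plant with unmeasured mode attains this order. Up to a linear feedback, the same subspace condition characterizes the plants for which a continuous feedback gives the closed loop a stable homogeneous approximation of nonzero degree with respect to a linear dilation. It also yields a continuous-time fixed-time stabilizer.
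\end{abstract}

\begin{IEEEkeywords}
Switched linear systems; Homogeneous approximation; Sampled-data control; Fixed-time stability; Fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}
A switched system combines several modes with a signal that selects the active one~\cite{Liberzon}. When the designer has no authority over this signal, a controller must work for all of its realizations. For linear modes, stabilizability in this sense is characterized by contractive convex sets~\cite{Blanchini} and, in discrete time, by families of linear matrix inequalities (LMIs)~\cite{Lima}. Also in discrete time, a subspace test for fixed-time and arbitrarily fast stabilizability is given in~\cite{Picchiotti}.

In continuous time, the principal means of accelerating convergence is homogeneity, that is, symmetry under a group of dilations. Stability with a negative degree implies finite-time convergence~\cite{Bhat,Orlov}, and local conclusions carry over to systems that only have a homogeneous approximation~\cite{Hermes,Andrieu}. Every controllable linear plant can be homogenized by feedback~\cite{Zimenko}. Labbadi, Polyakov and Efimov~\cite{LPE} extended this design to switched plants. Under arbitrary switching they assume that the modes share a solution of a homogenization equation and of a system of LMIs. These assumptions are restrictive. It is therefore natural to ask whether a common dilation is a requirement of the method or of fast stabilization itself.

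We answer this question by measuring speed against the sampling step of a digital controller. One direction of this link is familiar. Asymptotically controllable homogeneous systems admit sample-and-hold stabilizers~\cite{Grune}, and admissible sampling intervals and accuracies scale with the dilation~\cite{Anta,Levant}. Aperiodic sampling is surveyed in~\cite{Hetel}, and limitations of sampled feedback at large steps are studied in~\cite{XueGuo}. In \cite{Grune,Anta,Levant} the dilation is given. To our knowledge, it has not previously been recovered from the achievable decay rate of a switched plant.

The paper makes three contributions, all for disturbance-free plants with finitely many modes and arbitrary switching. First, Theorem~\ref{thm:limit} identifies the coefficient of $1/h$ in the best decay rate under a zero-order hold with aperiodic sampling. It is the best rate of a homogeneous approximation, and dilated copies of one static feedback come arbitrarily close to it. Second, Theorem~\ref{thm:gap} establishes a gap. Either the plant has a stabilizable homogeneous approximation and rates of order $1/h$ are achievable, or no zero-order-hold controller exceeds the order $h^{-1+1/n}$. A subspace condition separates the two cases, and Proposition~\ref{prop:sharp} shows that the exponent cannot be improved in general. Third, Theorem~\ref{thm:feedback} determines which plants can be stably homogenized, up to lower-order terms, by any continuous feedback and any linear dilation.

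Section~II states the problem and Section~III collects the tools. The theorems are proved in Section~IV. Section~V contains examples, and Section~VI closes the paper.

\subsection*{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\Ball$ its closed unit ball, and $\co$ the convex hull. Inclusions need not be strict.
\item A \emph{body} is a compact convex set $K=-K\subset\R^n$ with nonempty interior. The norm with unit ball $K$ is $\|\cdot\|_K$.
\item $\Delta$ is the probability simplex in $\R^N$. For $\theta\in\Delta$ we write $A_\theta=\sum_i\theta_iA_i$, and likewise for other mode-indexed objects.
\item $r^{G}=\E^{G\ln r}$ for $r>0$ and a square matrix $G$.
\item $D^+V(x;f)=\limsup_{\tau\downarrow0}\,(V(x+\tau f)-V(x))/\tau$.
\end{itemize}

\section{Problem Statement}
Consider the plant $\Pl=\{(A_i,B_i)\}_{i=1}^N$ given by
\begin{equation}\label{eq:plant}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad x\in\R^n,\quad u\in\R^m.
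\end{equation}
The signal $\sigma$ is right-continuous with finitely many switches on bounded intervals, and is otherwise arbitrary. We write $z=(x,u)$, $\Pi z=x$ and $M_i=[A_i\ B_i]$.

A \emph{sampled-data controller} acts at instants $0=t_0<t_1<\cdots$, $t_k\to\infty$, and holds $u(t)=u_k$ on $[t_k,t_{k+1})$. The value $u_k$ may be any function of $x(0)$, of $t_0,\dots,t_k$, and of $\sigma$ on $[0,t_k)$. Thus nonlinear laws with unlimited memory are allowed. Sampling is \emph{periodic} if $t_k=kh$. It is \emph{aperiodic} if every sequence with $t_{k+1}-t_k\le h$ may occur.

A controller \emph{achieves the rate} $\lambda\in\R$ if, for each $x(0)$,
\[
\sup\ \E^{\lambda t}\|x(t)\|<\infty,
\]
where the supremum is over $t\ge0$, all switching signals and all admissible sampling sequences. No limit is placed on overshoot or control effort. The suprema of the achievable rates are denoted by $\lap(\Pl,h)$ and $\lper(\Pl,h)$. Clearly $\lap\le\lper$. The problem is to describe their growth as $h\to0$ in terms of the matrices of the plant.

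\begin{remark}\label{rem:lift}
If the mode is measured, the controller may store one input value per mode, and the actuator applies the value of the active mode. This is \eqref{eq:plant} with input in $\R^{Nm}$ and with $B_i$ replaced by $[0\cdots B_i\cdots0]$. All three theorems apply to this lifted plant, so they cover mode-dependent feedback as well.
\end{remark}

For $h>0$ and invertible $T,S$, define the \emph{rescaled plant}
\[
\Pl[h,T,S]=\{(hT^{-1}A_iT,\ hT^{-1}B_iS)\}_{i=1}^N.
\]
It results from setting $x=T\xi$, $u=Sw$ and measuring time in units of $h$. Hence
\begin{equation}\label{eq:rescale}
\lap(\Pl[h,T,S],1)=h\,\lap(\Pl,h).
\end{equation}

\section{Preliminaries}
\subsection{Stability Notions}
\begin{definition}
A family $\{f_i\}$ of continuous vector fields is \emph{stable} if the origin is asymptotically stable for all solutions of $\dot x\in\co\{f_i(x)\}$. It is \emph{globally fixed-time stable} if, in addition, all solutions vanish after a time that does not depend on the initial state. A plant is \emph{stabilizable} if $\{A_ix+B_i\kappa(x)\}$ is stable for some continuous $\kappa$.
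\end{definition}

The inclusion contains the trajectories of every switching signal. For a stable family,
\begin{equation}\label{eq:nointegral}
p^\top f_\theta\not\equiv0\ \text{ on }\Ball\qquad\text{for all }p\ne0,\ \theta\in\Delta,
\end{equation}
since otherwise $\dot x=f_\theta(x)$ would conserve $p^\top x$ near the origin.

\subsection{Generalized Homogeneity}
A \emph{linear dilation} is a group $\ds(s)=\E^{s\mathbf G_\ds}$ with $-\mathbf G_\ds$ Hurwitz.

\begin{definition}\label{def:approx}
(cf.~\cite{Hermes}) A plant $\bar\Pl=\{(\bar A_i,\bar B_i)\}$ is a \emph{homogeneous approximation} of $\Pl$ if, for some real square matrices $\G,\Hh$,
\begin{equation}\label{eq:approx}
\bar\Pl=\lim_{r\to+\infty}\Pl[r^{-1},r^{\G},r^{\Hh}].
\end{equation}
\end{definition}

The limit is invariant under the same rescalings. Therefore
\begin{equation}\label{eq:commutator}
\bar A_i\G-\G\bar A_i=\bar A_i,\qquad \bar B_i\Hh-\G\bar B_i=\bar B_i,
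\end{equation}
and $h\lap(\bar\Pl,h)$ does not depend on $h$. For small $\mu\neq0$, all modes of $\bar\Pl$ are homogeneous of degree $\mu$ for the state and input dilations generated by $I+\mu\G$ and $I+\mu\Hh$. The zero plant is always an approximation, with $\G=0$ and $\Hh=0$.

\begin{definition}\label{def:loop}
(cf.~\cite{Andrieu}) A family $\{f_i\}$ of continuous vector fields has a \emph{stable homogeneous approximation of degree} $\mu\ne0$ if, for some linear dilation $\ds$,
\[
\E^{-\mu s}\ds(-s)f_i(\ds(s)x)\to\bar f_i(x)\quad\text{as }\mu s\to+\infty,
\]
uniformly on compact sets, and $\{\bar f_i\}$ is stable.
\end{definition}

A stable family that is exactly $\ds$-homogeneous of degree $\mu$ is its own approximation.

\subsection{Convex Bodies and Semialgebraic Curves}
We use two facts on bodies~\cite{Schneider}. By John's theorem, every body satisfies $T\Ball\subset K\subset\sqrt n\,T\Ball$ for some invertible $T$. By Blaschke's theorem, a sequence of bodies between $\Ball$ and $\sqrt n\,\Ball$ has a subsequence converging to a body in the Hausdorff metric.

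We also use the following facts~\cite{BCR,vdD}.
\begin{itemize}
\item Sets defined by first-order formulas over $\R$ are semialgebraic. Sentences with rational coefficients are decidable.
\item \emph{Curve selection:} a point in the closure of a semialgebraic set is the limit of a continuous semialgebraic path in the set.
\item \emph{Choice:} a semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic function of small $\varepsilon>0$ is constant or strictly monotone near $0$. It has a convergent Laurent expansion in some root $\varepsilon^{1/d}$, with finitely many negative powers.
\end{itemize}
With an invertible matrix Laurent series $T(\varepsilon)=\sum_jT_j\varepsilon^j$ we associate the subspaces
\begin{equation}\label{eq:filtration}
\cX_j=\sum\nolimits_{l\le j}\im T_l,\qquad j\in\mathbb Z.
\end{equation}
They increase from $\{0\}$ to the whole space.

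\section{Main Result}
The algebraic condition of the paper is the following.

\begin{definition}\label{def:flag}
A \emph{common Kalman flag} of $\Pl$ consists of subspaces $\{0\}=X_0\subset\dots\subset X_\nu=\R^n$ and $U_0\subset\dots\subset U_{\nu-1}\subset\R^m$ such that
\begin{equation}\label{eq:flag}
A_\theta X_k+B_\theta U_k=X_{k+1},\qquad 0\le k<\nu,\quad\theta\in\Delta.
\end{equation}
\end{definition}

For one mode, such a flag exists exactly when Kalman's rank condition holds. Repeated subspaces $X_k$ can be deleted, so one may take $\nu\le n$. Existence of a flag is thus a first-order sentence, and it is decidable for rational data.

We begin with a Markov-type inequality. Its constants do not depend on the norm, which matters because fast controllers produce very elongated invariant sets. Let $\Phi_\sigma(\tau)$ be the transition matrix of
\[
\dot z=\cA_{\sigma(t)}z,\qquad \cA_i=\begin{bmatrix}A_i&B_i\\0&0\end{bmatrix}.
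\]

\begin{lemma}\label{lem:markov}
There are $C_0\ge1$ and $h_0>0$, depending only on $\Pl$, with the following property. Let $0<h\le h_0$, let $K$ be a body, and let $\Pi\Phi_\sigma(\tau)z\in K$ for all $\sigma$ and all $\tau\in[0,h]$. Then each point $z'=\Phi_\sigma(\tau)z$, $\tau\in[0,h]$, satisfies
\[
\|M_iz'\|_K\le C_0/h,\qquad\|A_jM_iz'\|_K\le C_0/h^2\qquad\forall i,j.
\]
\end{lemma}
\begin{IEEEproof}
Call $h^k\cA_{i_1}\cdots\cA_{i_k}$ a word of length $k\ge0$. By finite dimensionality there is $L\ge1$ such that every product of $L+1$ matrices $\cA_i$ is a linear combination of shorter products. For small $h$, each word of length $L+1$ is then a combination of shorter words with coefficients whose absolute values sum to at most one. By induction on the length,
\[
\beta=\sup\{\|\Pi Wz\|_K:\ W\text{ is a word}\}
\]
is attained at a word $W=h^k\cA_{i_1}\cdots\cA_{i_k}$ with $k\le L$.

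Put $\eta=1/(3L)$ and $R=\prod_{l=1}^k(\E^{\eta h\cA_{i_l}}-I)$. This is a signed sum of $2^k$ transition matrices of duration at most $h$, so $\|\Pi Rz\|_K\le2^k$. On the other hand, $R-\eta^kW$ is a series of words with nonnegative coefficients whose sum is
\[
(\E^\eta-1)^k-\eta^k\le\eta^k(\E^{1/3}-1)\le\eta^k/2 .
\]
Hence $\eta^k\beta\le2^k+\eta^k\beta/2$, and $\beta\le2(6L)^L$.

By the Peano--Baker formula, $\Phi_\sigma(\tau)$ is a series of words with nonnegative coefficients of sum at most $\E$. Since $\Pi\cA_i=M_i$ and $\Pi\cA_j\cA_i=A_jM_i$, the claim holds with $C_0=2\E(6L)^L$.
\end{IEEEproof}

\begin{definition}
A body $K$ is $(\lambda,h)$-\emph{contractive} if for each $x\in K$ there is $u$ such that
\begin{equation}\label{eq:contractive}
\Pi\Phi_\sigma(\tau)(x,u)\in\E^{-\lambda\tau}K\qquad\forall\sigma,\ \forall\tau\in[0,h].
\end{equation}
It is $(\lambda,\gamma)$-\emph{balanced}, where $\lambda>0$ and $\gamma\ge1$, if every $v\in K$ satisfies:
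\begin{itemize}
\item[(B1)] $\|A_iv\|_K\le\gamma^2\lambda$ for all $i$;
\item[(B2)] for each $\theta\in\Delta$ there is $z$ with $M_\theta z=v$, $\|\Pi z\|_K\le1/\lambda$ and $\|M_iz\|_K\le\gamma$ for all $i$.
\end{itemize}
It is \emph{balanced with feedback} if (B1) is weakened to the existence of $u$ with $\|A_iv+B_iu\|_K\le\gamma^2\lambda$ for all $i$.
\end{definition}

In \eqref{eq:contractive} one may take $u$ orthogonal to $\bigcap_i\ker B_i$. These controls are bounded uniformly in $x\in K$, by Lemma~\ref{lem:markov} applied with the step $\min\{h,h_0\}$ and the body $\E^{|\lambda|h}K$.

\begin{lemma}\label{lem:robust}
If $\Pl$ has a $(\lambda,h)$-contractive body, then a static feedback achieves the rate $\lambda$ under aperiodic sampling. For each $\lambda'<\lambda$, the same feedback achieves $\lambda'$ for all plants close enough to $\Pl$.
\end{lemma}
\begin{IEEEproof}
Select bounded controls in \eqref{eq:contractive} on the boundary of $K$ and extend them by positive homogeneity. Then $\|x(t)\|_K\le\E^{-\lambda t}\|x(0)\|_K$. A perturbation of size $\delta$ in the plant changes $\Phi_\sigma(\tau)$ by $O(\delta\tau)$, uniformly in $\sigma$ and $\tau\le h$. So \eqref{eq:contractive} persists with the rate $\lambda-O(\delta)$.
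\end{IEEEproof}

The next lemma uses the classical convex hull of trajectories; see~\cite{Blanchini} for such set-induced norms.

\begin{lemma}\label{lem:hull}
Let a controller achieve the rate $\lambda$. Let $K$ be the closed convex hull of all points $\pm\E^{\lambda t}x(t)$ on the trajectories that start at the standard basis vectors. Then $K$ is a body, and:
\begin{enumerate}
\item Under aperiodic sampling, $K$ is $(\lambda,h)$-contractive. If $h\le h_0$, then $\lambda h\le C_0$.
\item Under either sampling, if $h\le h_0$ and $0<\lambda h\le C_0$, then $K$ is $(\lambda,\gamma)$-balanced with $\gamma=C_1/(\lambda h)$, where $C_1=C_0\E^{C_0}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The set $K$ is bounded and contains a basis, so it is a body.

\emph{1)} Any time $t$ can be made a sampling instant without changing the past. The value then chosen may be held for time $h$ under any continuation of $\sigma$. Thus $\E^{\lambda t}x(t)$ satisfies \eqref{eq:contractive}. This property passes to negatives and convex combinations by linearity, and to limits because the controls are bounded.

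Now let $\lambda>0$ and $\|x\|_K=1$. Letting $\tau\downarrow0$ in \eqref{eq:contractive} gives $\|M_i(x,u)\|_K\ge\lambda$. Lemma~\ref{lem:markov} then gives $\lambda h\le C_0$.

\emph{2)} At each sampling instant, $\E^{\lambda t_k}z(t_k)$ satisfies the hypothesis of Lemma~\ref{lem:markov}. Hence $\E^{\lambda t}z(t)$ always belongs to
\begin{multline*}
\Gamma=\{z:\ \|\Pi z\|_K\le1,\ \|M_iz\|_K\le C_1/h,\\
\|A_jM_iz\|_K\le C_1/h^2\ \ \forall i,j\}.
\end{multline*}
This set is convex and symmetric. It is compact modulo $\{0\}\times\bigcap_i\ker B_i$, so $M_\theta\Gamma$ is compact.

Fix $\theta$, a trajectory, a time $t$ and $\delta>0$. Redefine $\sigma$ after $t$, one holding interval at a time. On the part of the $k$th interval that lies after $t$, cycle through the modes with time fractions $\theta_i$, so fast that the integral of $(M_\sigma-M_\theta)z$ has norm at most $2^{-k}\delta$. This is possible because $u$ is already fixed there and $x$ has a Lipschitz constant independent of the cycling. For $t_k>t$ we obtain
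\[
\Big\|x(t_k)-x(t)-M_\theta\int_t^{t_k}z\Big\|\le2\delta,\qquad
\int_t^{t_k}z\in\frac{\E^{-\lambda t}}{\lambda}\,\Gamma .
\]
Letting $k\to\infty$ and then $\delta\to0$ gives $\lambda\E^{\lambda t}x(t)\in M_\theta\Gamma$. Consequently $\lambda K\subset M_\theta\Gamma$.

Every $v\in K$ is therefore $M_\theta z$ with $z\in\Gamma/\lambda$, which gives (B2). Moreover, $\|A_jv\|_K\le C_1/(\lambda h^2)\le\gamma^2\lambda$, which is (B1).
\end{IEEEproof}

The following lemma produces the dilation. It replaces an arbitrary sequence of rescalings by a one-parameter group without loss of rate. Passing from a curve of matrices to such a group is an idea from the Hilbert--Mumford criterion~\cite{Kempf}. The rate is retained by superposing slightly slowed copies of the limit plant.

\begin{lemma}\label{lem:graded}
Suppose that $\tilde\Pl$ is a limit of rescaled plants $\Pl[h,T,S]$ along a sequence with $h\to0$, and that it has a $(c,1)$-contractive body $\tilde K$ with $c>0$. Then $\Pl$ has a homogeneous approximation with $\lap(\bar\Pl,1)\ge c$. Its generators $\G,\Hh$ are diagonalizable with rational eigenvalues.
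\end{lemma}
\begin{IEEEproof}
Apply curve selection to the set of pairs $(h,\Pl[h,T,S])$ at the point $(0,\tilde\Pl)$, and choose $T,S$ semialgebraically along the path. Take $h$ as the parameter and substitute $h=\varepsilon^a$, with an integer $a\ge1$ such that $T$ and $S$ are Laurent series in $\varepsilon$. Then
\[
\varepsilon^aA_iT=T(\tilde A_i+O(\varepsilon)),\qquad
\varepsilon^aB_iS=T(\tilde B_i+O(\varepsilon)).
\]
Let $\cX_j$ and $\cU_j$ be the subspaces \eqref{eq:filtration} of $T$ and $S$. Comparing coefficients shows that
\begin{equation}\label{eq:coeff}
A_iT_j-T_{j+a}\tilde A_i\quad\text{and}\quad B_iS_j-T_{j+a}\tilde B_i
\end{equation}
have their columns in $\cX_{j+a-1}$. In particular, $A_i\cX_j+B_i\cU_j\subset\cX_{j+a}$.

Choose complements of $\cX_{j-1}$ in $\cX_j$ and of $\cU_{j-1}$ in $\cU_j$. Let $P_j$ and $Q_j$ be the projections of the resulting decompositions of $\R^n$ and $\R^m$. Put
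\[
\G=-\sum\nolimits_j\tfrac ja\,P_j,\qquad \Hh=-\sum\nolimits_j\tfrac ja\,Q_j.
\]
In \eqref{eq:approx}, the blocks $P_lA_iP_j$ and $P_lB_iQ_j$ are multiplied by $r^{(l-j-a)/a}$. They vanish for $l>j+a$. So the limit exists, and
\[
\bar A_i=\sum\nolimits_jP_{j+a}A_iP_j,\qquad\bar B_i=\sum\nolimits_jP_{j+a}B_iQ_j.
\]

For $q\ge1$ define the finite sums $\bar T(q)=\sum_jq^jP_jT_j$ and $\bar S(q)=\sum_jq^jQ_jS_j$. The columns of $T_j-P_jT_j$ lie in $\cX_{j-1}$, so $\bar A_iP_jT_j=P_{j+a}A_iT_j$. Similarly, $\bar B_iQ_jS_j=P_{j+a}B_iS_j$. Applying $P_{j+a}$ to \eqref{eq:coeff} and summing gives
\[
\bar A_i\bar T(q)=q^{-a}\bar T(q)\tilde A_i,\qquad
\bar B_i\bar S(q)=q^{-a}\bar T(q)\tilde B_i .
\]
Thus, if $\xi(t)$ solves $\tilde\Pl$ with a constant input $w$, then $\bar T(q)\xi(q^{-a}t)$ solves $\bar\Pl$ with the input $\bar S(q)w$ and the switching signal $\sigma(q^{-a}t)$. Hence the set $\bar T(q)\tilde K$ satisfies \eqref{eq:contractive} for $\bar\Pl$ with $\lambda=cq^{-a}$ and $h=1$. It may, however, have empty interior.

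Fix $q_*>1$ and take sufficiently many distinct points $q_l\in[1,q_*]$. By the Vandermonde determinant, each $P_jT_j$ is a linear combination of the matrices $\bar T(q_l)$. Since $\im P_jT_j=\im P_j$, the Minkowski sum $\sum_l\bar T(q_l)\tilde K$ is a body. By superposition it is $(cq_*^{-a},1)$-contractive. Apply Lemma~\ref{lem:robust} and let $q_*\downarrow1$.
\end{IEEEproof}

\begin{theorem}\label{thm:limit}
For every plant \eqref{eq:plant}, the limit
\[
c^*=\lim_{h\to0}h\,\lap(\Pl,h)
\]
exists, is finite and nonnegative, and satisfies
\begin{equation}\label{eq:variational}
c^*=\max_{\bar\Pl}\ \lap(\bar\Pl,1),
\end{equation}
where $\bar\Pl$ ranges over the homogeneous approximations of $\Pl$. The maximum is attained with generators $\G,\Hh$ that are diagonalizable with rational eigenvalues. For each $c<c^*$ there is a map $\phi$, independent of $h$, such that
\begin{equation}\label{eq:dilated}
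u_k=h^{-\Hh}\phi\big(h^{\G}x(t_k)\big)
\end{equation}
achieves the rate $c/h$ under aperiodic sampling for all small $h$.
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Let $\bar\Pl$ be an approximation and let $c<\lap(\bar\Pl,1)$. By Lemmas~\ref{lem:hull} and~\ref{lem:robust}, one static feedback $\phi$ achieves the rate $c$ at step $1$ for all plants near $\bar\Pl$. These include $\Pl[h,h^{-\G},h^{-\Hh}]$ for small $h$. In the original variables this feedback is \eqref{eq:dilated}, and it achieves $c/h$. Hence
\[
\liminf_{h\to0}h\lap(\Pl,h)\ge\lap(\bar\Pl,1).
\]
The zero approximation shows that the left side is nonnegative.

\emph{Upper bound.} Let $\bar c=\limsup_{h\to0}h\lap(\Pl,h)$. By Lemma~\ref{lem:hull}, $\bar c\le C_0$. If $\bar c=0$, the zero approximation completes the proof. Otherwise take $h_k\to0$ and achievable rates $\lambda_k>0$ with $\lambda_kh_k\to\bar c$. Let $K_k$ be the bodies of Lemma~\ref{lem:hull}, and choose $T^{(k)}$ such that $(T^{(k)})^{-1}K_k$ lies between $\Ball$ and $\sqrt n\,\Ball$.

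By (B1), the matrices $h_k(T^{(k)})^{-1}A_iT^{(k)}$ are bounded. By Lemma~\ref{lem:markov}, the vectors $h_k(T^{(k)})^{-1}B_iu$ are then bounded for all controls in \eqref{eq:contractive}. Choose an invertible $S^{(k)}$ such that the matrix obtained by stacking $h_k(T^{(k)})^{-1}B_iS^{(k)}$, $i=1,\dots,N$, has singular values in $\{0,1\}$.

The plants $\Pl[h_k,T^{(k)},S^{(k)}]$ are now bounded. Their bodies $(T^{(k)})^{-1}K_k$ are $(\lambda_kh_k,1)$-contractive. The controls are bounded uniformly in $k$ once their components in the kernel of the stacked matrix are removed. Along a subsequence the plants and the bodies converge, and \eqref{eq:contractive} passes to the limit. The limit plant has a $(\bar c,1)$-contractive body, so Lemma~\ref{lem:graded} gives an approximation with $\lap(\bar\Pl,1)\ge\bar c$. Together with the lower bound, this proves all claims.
\end{IEEEproof}

It remains to decide when $c^*>0$ and to bound the rate when $c^*=0$. The critical exponent comes from the length of a simple cycle in a graph on $n$ vertices.

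\begin{lemma}\label{lem:flag}
Suppose that there are $(\lambda_k,\gamma_k)$-balanced bodies with $\gamma_k^{n-1}/\lambda_k\to0$. Then $\Pl$ has a common Kalman flag. If the bodies are only balanced with feedback, then $\{(A_i+B_iF,B_i)\}$ has a common Kalman flag for some matrix $F$.
\end{lemma}
\begin{IEEEproof}
\emph{Expansion.} The John ellipsoid of a $(\lambda,\gamma)$-balanced body is $(\lambda/\sqrt n,\sqrt n\,\gamma)$-balanced. So we may use bodies $T\Ball$, and the admissible triples $(\lambda,\gamma,T)$ form a semialgebraic set. Choose a semialgebraic curve in it with $\gamma^{n-1}/\lambda\le\varepsilon$. After replacing $\varepsilon$ by a power, $\lambda$, $\gamma$ and $T$ are Laurent series. Let $\lambda$ and $\gamma$ have the orders $\varepsilon^{-a}$ and $\varepsilon^{-b}$. Then
\begin{equation}\label{eq:ab}
b\ge0,\qquad(n-1)b<a.
\end{equation}

Choose a basis $v_1,\dots,v_n$ such that $v_p$ is a column of $T_{j_p}$ and $\cX_j=\spn\{v_p:j_p\le j\}$. If a semialgebraic vector $f(\varepsilon)$ satisfies $\|T^{-1}f\|=O(\varepsilon^{-l})$, then the identity $f=T(T^{-1}f)$ shows that its coefficient of $\varepsilon^j$ lies in $\cX_{j+l}$.

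Apply (B1) and (B2) to the column of $T(\varepsilon)$ from which $v_p$ was taken. For fixed $\theta$, choose $u$ and $z$ semialgebraically in $\varepsilon$, and extract the coefficient of $\varepsilon^{j_p}$. We obtain a vector $u_p$, equal to zero in the case without feedback, such that
\begin{equation}\label{eq:F1}
A_iv_p+B_iu_p\in\cX_{j_p+a+2b}\qquad\forall i.
\end{equation}
For each $\theta$ we also obtain a vector $z$ such that
\begin{equation}\label{eq:F2}
M_\theta z=v_p,\quad\Pi z\in\cX_{j_p-a},\quad M_iz\in\cX_{j_p+b}\quad\forall i.
\end{equation}

\emph{Rounding.} On the vertices $1,\dots,n$, draw an arc $p\to q$ of weight $\omega\in\{-1,0,1\}$ whenever
\[
j_q-j_p\le\omega a+(\omega+1)b.
\]
Suppose that a simple cycle of length $k\le n$ has total weight $\Omega\le-1$. Summing along it gives
\[
0\le\Omega a+(\Omega+k)b\le-a+(n-1)b,
\]
which contradicts \eqref{eq:ab}. Hence there are no negative cycles. Let $\ell_q$ be the least weight of a path ending at $q$, the empty path included. Then $\ell_q\le\ell_p+\omega$ for every arc. Add a constant so that $\min_p\ell_p=1$, and put $\nu=\max_p\ell_p$ and
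\begin{gather*}
X_k=\spn\{v_p:\ell_p\le k\},\\
U_k=\{u:\ B_iu\in X_{k+1}\ \forall i\}.
\end{gather*}
The three types of arcs give
\[
\cX_{j_p-a}\subset X_{\ell_p-1},\quad\cX_{j_p+b}\subset X_{\ell_p},\quad\cX_{j_p+a+2b}\subset X_{\ell_p+1}.
\]

\emph{Verification.} Define $Fv_p=u_p$ and $A_i'=A_i+B_iF$. By \eqref{eq:F1}, $A_i'X_k\subset X_{k+1}$, so $A'_\theta X_k+B_\theta U_k\subset X_{k+1}$. Conversely, let $\ell_p\le k+1$ and take $z=(x,u)$ from \eqref{eq:F2}. Then $x\in X_k$ and $A_i'x+B_i(u-Fx)\in X_{k+1}$ for all $i$. Hence $u-Fx\in U_k$, and $v_p\in A_\theta'X_k+B_\theta U_k$.
\end{IEEEproof}

In the opposite direction, a flag yields a controller. The construction combines a partition of unity~\cite{Artstein} with backstepping~\cite{CoronPraly}.

\begin{lemma}\label{lem:design}
Let $\Pl$ have a common Kalman flag. Then it has a homogeneous approximation $\bar\Pl$ whose generators have eigenvalues in $\{1-\nu,\dots,1\}$, with the following property. There are $\delta_0>0$ and globally Lipschitz maps $\phi:\R^n\to\R^m$ and $V:\R^n\to\R$, positively homogeneous of degree one, with $V$ positive definite, such that
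\begin{equation}\label{eq:decay}
D^+V\big(\xi;\ \bar A_\theta\xi+\bar B_\theta\phi(\xi)+d\big)\le-V(\xi)
\end{equation}
whenever $\xi\ne0$, $\theta\in\Delta$ and $\|d\|\le\delta_0V(\xi)$.
\end{lemma}
\begin{IEEEproof}
We may take $U_{\nu-1}=\R^m$. Write $X_k=X_{k-1}\oplus Y_k$ and $U_k=U_{k-1}\oplus W_k$, with $Y_0=\{0\}$ and $W_0=U_0$. Let $\G$ and $\Hh$ act as multiplication by $1-k$ on $Y_k$ and $W_k$. In \eqref{eq:approx}, the block from level $j$ to level $l$ is multiplied by $r^{l-j-1}$, and it vanishes for $l>j+1$. So the limit exists and has the form
\[
\dot\xi_k=N_{k,i}(\xi_{k-1},w_{k-1}),\qquad k=1,\dots,\nu,
\]
with linear maps $N_{k,i}:Y_{k-1}\times W_{k-1}\to Y_k$. By \eqref{eq:flag}, every $N_{k,\theta}$ is onto.

For a unit vector $y\in Y_k$, the compact convex set $\{N_{k,\theta}^\top y:\theta\in\Delta\}$ does not contain zero. By separation there is $\zeta$ with $y^\top N_{k,i}\zeta<-1$ for all $i$. These inequalities persist near $y$ and are convex in $\zeta$. A smooth partition of unity on the sphere, followed by homogeneous extension, gives a Lipschitz map $\psi_k=(\psi_k',\psi_k''):Y_k\to Y_{k-1}\times W_{k-1}$ with
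\[
y^\top N_{k,\theta}\psi_k(y)\le-\|y\|^2\qquad\forall y\in Y_k,\ \theta\in\Delta.
\]

For gains $g_k>0$ set $e_\nu=\xi_\nu$ and, for $k=\nu,\dots,1$,
\[
e_{k-1}=\xi_{k-1}-g_k\psi_k'(e_k),\qquad w_{k-1}=g_k\psi_k''(e_k).
\]
This defines $w=\phi(\xi)$, and $e_0=0$. Let $V=\max_k\|e_k\|$. For $d=0$,
\[
\dot\xi_k=g_kN_{k,\theta}\psi_k(e_k)+N_{k,\theta}(e_{k-1},0),
\]
so $\|\dot\xi_k\|\le C(1+g_k)V$ with $C$ independent of the gains. The difference $\xi_k-e_k$ is a Lipschitz function of $\xi_{k+1},\dots,\xi_\nu$ that involves only $g_{k+1},\dots,g_\nu$. Therefore, when $\|e_k\|=V$, the upper derivative of $\|e_k\|$ is at most $(c_k-g_k)V$, where $c_k$ does not depend on $g_1,\dots,g_k$. Choose $g_k=c_k+2$ successively for $k=\nu,\dots,1$. Then $D^+V\le-2V$ for $d=0$. Inequality \eqref{eq:decay} follows if $1/\delta_0$ is a Lipschitz constant of $V$.
\end{IEEEproof}

\begin{theorem}\label{thm:gap}
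For the plant \eqref{eq:plant}, the following are equivalent:
\begin{enumerate}
\item $c^*>0$;
\item $\limsup_{h\to0}h^{1-1/n}\lper(\Pl,h)=+\infty$;
\item $\Pl$ has a common Kalman flag;
\item $\Pl$ has a stabilizable homogeneous approximation.
\end{enumerate}
If they fail, there is $C>0$ such that, for all small $h$,
\[
\lap(\Pl,h)\le\lper(\Pl,h)\le C\,h^{-1+1/n}.
\]
\end{theorem}
\begin{IEEEproof}
\emph{1)$\Rightarrow$2).} This follows from $\lap\le\lper$.

\emph{2)$\Rightarrow$3).} There are $h_k\to0$ and achievable rates $\lambda_k$ with $h_k^{1-1/n}\lambda_k\to\infty$. This remains true after replacing $\lambda_k$ by $\min\{\lambda_k,1/h_k\}$. Lemma~\ref{lem:hull} gives balanced bodies with
\[
\gamma_k^{n-1}/\lambda_k=C_1^{n-1}\big(h_k^{1-1/n}\lambda_k\big)^{-n}\to0,
\]
and Lemma~\ref{lem:flag} applies.

\emph{3)$\Rightarrow$4) and 1).} Lemma~\ref{lem:design} with $d=0$ gives 4). Now apply $\phi$ to $\bar\Pl$ through a hold with intervals at most $h_1\le1$. On each interval, $\|\xi(t)-\xi(t_k)\|\le Ch_1\|\xi(t_k)\|$. For small $h_1$ the error $d=\bar B_\sigma(\phi(\xi(t_k))-\phi(\xi(t)))$ therefore satisfies $\|d\|\le\delta_0V(\xi(t))$. By \eqref{eq:decay}, $\lap(\bar\Pl,h_1)\ge1$. Hence $c^*\ge\lap(\bar\Pl,1)\ge h_1>0$.

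\emph{4)$\Rightarrow$3).} By \eqref{eq:nointegral}, each $[\bar A_\theta\ \bar B_\theta]$ has full row rank. Let $M_i^r$ be the matrices of the rescaled plant in \eqref{eq:approx}. Since $\Delta$ is compact, there is $C\ge1$ such that, for large $r$, every $M_\theta^r$ has norm at most $C$ and a right inverse of norm at most $C$. Let $K=r^{\G}\Ball$ and $v=r^{\G}y\in K$. Solve $M_\theta^r(\xi,w)=y/r$ with this right inverse, and put $z=(r^{\G}\xi,r^{\Hh}w)$. Then $M_\theta z=v$, $\|\Pi z\|_K\le C/r$ and $\|M_iz\|_K\le C^2$. Also $\|A_iv\|_K\le Cr$. So $K$ is $(r/C,C^2)$-balanced, and Lemma~\ref{lem:flag} applies.

The final bound is the negation of 2).
\end{IEEEproof}

\begin{remark}\label{rem:LPE}
The hypotheses of \cite[Theorem~6]{LPE} imply statement 4) for the lifted plant of Remark~\ref{rem:lift}. There the modes are controllable, and the matrices $A_{0,i}=A_i+B_iK_{0,i}$ and $B_i$ satisfy \eqref{eq:commutator} with $\Hh=I$. The generator $\G$ acts as $-k$ on $A_{0,i}^k\im B_i$, and these spaces span $\R^n$. Thus $r^{\G}$ is bounded for $r\ge1$, and
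\[
r^{-1}r^{-\G}A_ir^{\G}=A_{0,i}-r^{-1}B_iK_{0,i}r^{\G}\to A_{0,i}.
\]
The LMIs of~\cite{LPE} make this approximation quadratically stabilizable.
\end{remark}

We now return to continuous-time feedback and characterize homogenization of the closed loop. The design uses the implicit Lyapunov function method~\cite{Korobov,ILF}.

\begin{theorem}\label{thm:feedback}
For the plant \eqref{eq:plant}, the following are equivalent:
\begin{enumerate}
\item for some continuous feedback, the closed loop has a stable homogeneous approximation of nonzero degree in the sense of Definition~\ref{def:loop};
\item for some matrix $F$, the plant $\{(A_i+B_iF,B_i)\}$ has a common Kalman flag.
\end{enumerate}
In that case, take $\G,\Hh,\phi,V$ from Lemma~\ref{lem:design} for the plant in 2). Let $\alpha>0$ be small enough and $r_0$ large enough. For $x\ne0$ define $\rho=\rho(x)>0$ and $r$ by
\begin{equation}\label{eq:ILF}
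V(r^{-\G}x)=\rho,\qquad r=r_0\max\{\rho^{\alpha},\rho^{-\alpha}\}.
\end{equation}
Then the feedback
\begin{equation}\label{eq:law}
u=Fx+r^{\Hh}\phi(r^{-\G}x),\qquad u(0)=0,
\end{equation}
is continuous and makes the closed loop globally fixed-time stable, with settling time at most $3/(\alpha r_0)$. The closed loop has stable homogeneous approximations of degrees $-\alpha$ and $\alpha$.
\end{theorem}
\begin{IEEEproof}
\emph{Necessity of 2).} Let $\kappa$ be the feedback in 1). By \eqref{eq:nointegral} and compactness, $\max_{x\in\Ball}|p^\top\bar f_\theta(x)|$ has a positive lower bound over all unit vectors $p$ and all $\theta$. Put $r=\E^{\mu s}$, $K=\ds(s)\Ball$ and
\[
\Gamma=\co\{\pm(x,\kappa(x)):\ x\in K\}.
\]
Uniform convergence and comparison of support functions give $C\ge1$ such that, for large $r$,
\[
(r/C)K\subset M_\theta\Gamma\subset CrK\qquad\forall\theta\in\Delta.
\]
Since $\Pi\Gamma=K$, the body $K$ is $(r/C,C^2)$-balanced with feedback. Lemma~\ref{lem:flag} gives 2).

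\emph{Sufficiency of 2).} The functions $s\mapsto\ln V(\E^{s\G}x)$, $x\neq0$, have a common Lipschitz constant $L_0\ge\nu$. Take $\alpha\le1/(2L_0)$. With $y=\ln\rho$, equation \eqref{eq:ILF} reads $y=\Psi(x,y)$, where
\[
\Psi(x,y)=\ln V\big((r_0\E^{\alpha|y|})^{-\G}x\big)
\]
is $1/2$-Lipschitz in $y$. Hence $\rho$ is uniquely defined and locally Lipschitz on $\R^n\setminus\{0\}$.

For $\mu=\pm\alpha$, define $\rho_\mu$ in the same way with $r=r_0\rho^\mu$, and let $\kappa_\mu$ be the corresponding second term of \eqref{eq:law}. The matrices $I+\mu\G$ and $I+\mu\Hh$ have positive eigenvalues. With $\ds(s)=\E^{s(I+\mu\G)}$, uniqueness gives
\[
\rho_\mu(\ds(s)x)=\E^s\rho_\mu(x),\quad
\kappa_\mu(\ds(s)x)=\E^{s(I+\mu\Hh)}\kappa_\mu(x).
\]
The pair $(\rho,u-Fx)$ equals $(\rho_{-\alpha},\kappa_{-\alpha})$ on the compact neighborhood $\{V(r_0^{-\G}x)\le1\}$ of zero, and equals $(\rho_\alpha,\kappa_\alpha)$ outside it. So $\rho$, extended by $\rho(0)=0$, is continuous, positive definite and radially unbounded, and $u$ is continuous. By \eqref{eq:approx}, the limits in Definition~\ref{def:loop} exist and equal $\bar A_ix+\bar B_i\kappa_\mu(x)$. For $\mu=\alpha$ we use here that $u-Fx-\kappa_\alpha$ is bounded, so its rescaled contribution tends to zero.

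Fix $x\ne0$, freeze $r$ and $y$ at their values at $x$, and put $\xi=r^{-\G}x$. Every velocity $f$ of the closed-loop inclusion satisfies
\[
r^{-\G}f=r\big(\bar A_\theta\xi+\bar B_\theta\phi(\xi)+d\big)
\]
for some $\theta$. By \eqref{eq:approx}, $\|d\|\le\delta_0V(\xi)$ if $r_0$ is large. Then \eqref{eq:decay} gives $\Psi(x+\tau f,y)\le y-r\tau+o(\tau)$. The map $y'\mapsto y'-\Psi(x+\tau f,y')$ is increasing, with slopes at most $3/2$. Its zero therefore lies at least $\tfrac23r\tau-o(\tau)$ below $y$. Thus
\[
D^+\rho(x;f)\le-\tfrac23\,r_0\max\{\rho^{1-\alpha},\rho^{1+\alpha}\}.
\]
This proves stability, and the settling time is at most
\[
\frac{3}{2r_0}\int_{-\infty}^{\infty}\E^{-\alpha|y|}\,dy=\frac{3}{\alpha r_0}.
\]
The same computation with $\rho_\mu$ and $d=0$ shows that both approximations are stable.
\end{IEEEproof}

\section{Examples}
The examples are analytical. The mode is unmeasured unless stated otherwise.

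The first example shows that the exponent in Theorem~\ref{thm:gap} is sharp. For $n\ge2$, take the inputs $u_1,\dots,u_{n-1},v_2,\dots,v_n$ and
\begin{equation}\label{eq:example}
\begin{aligned}
\dot x_1&=u_1,\\
\dot x_j&=u_j+a_ju_{j-1}+b_jv_j,\qquad1<j<n,\\
\dot x_n&=x_1+a_nu_{n-1}+b_nv_n.
\end{aligned}
\end{equation}
Each pair $(a_j,b_j)$ switches independently among $(0,0)$, $(1,1)$ and $(-1,1)$. Every mode is controllable.

\begin{proposition}\label{prop:sharp}
For \eqref{eq:example} and small $h$, both $\lap$ and $\lper$ lie between two positive multiples of $h^{-1+1/n}$. No continuous feedback gives the closed loop a stable homogeneous approximation in the sense of Definition~\ref{def:loop}.
\end{proposition}
\begin{IEEEproof}
\emph{Upper bound.} Suppose that a flag exists, possibly after a linear feedback. Its first nonzero subspace satisfies $X=B_iU$ for all modes and some subspace $U$. The mode with all $(a_j,b_j)=(0,0)$ shows that $X$ consists of the vectors $(u_1,\dots,u_{n-1},0)$ with inputs in $U$. If the coordinate $x_j$, $j\ge2$, vanishes on $X$, comparison of the modes with $a_j=\pm1$ gives $u_{j-1}=0$ on $U$. Then $x_{j-1}$ also vanishes on $X$. Starting from $j=n$ we get $X=\{0\}$, a contradiction. Theorems~\ref{thm:gap} and~\ref{thm:feedback} give the upper bound and the last claim.

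\emph{Lower bound.} For $g\ge1$ put $\lambda=g^{n-1}$ and
\[
x_j=g^{n-j}\xi_j,\quad u_j=\lambda g^{n-j}w_j,\quad v_j=\lambda g^{n-j+1}w_j'.
\]
Let $\eta_j=\xi_j$ for $j<n$ and $\eta_n=\xi_1+\xi_n$. Choose $w_1=-\eta_1-\eta_n$, $w_j=-\eta_j$ for $1<j<n$, and $w_j'=-4\eta_j$. Without sampling,
\begin{align*}
\dot\eta_1&=-\lambda(\eta_1+\eta_n),\\
\dot\eta_j&=-\lambda\eta_j+\lambda g\,(a_jw_{j-1}-4b_j\eta_j),\qquad j\ge2.
\end{align*}
Let $V=\max\{|\eta_1|/2,|\eta_2|,\dots,|\eta_n|\}$, so that $|w_j|\le3V$.

Now allow an error of at most $V/2$ in each $w_j$ and $w'_j$. If $|\eta_1|=2V$, then $|\eta_1|/2$ decreases at speed at least $\lambda V/4$. If $|\eta_j|=V$ with $j\ge2$, then $|a_j|\le b_j$ gives
\[
\tfrac{d}{dt}|\eta_j|\le-\tfrac12\lambda V+\lambda gb_j\big(3+\tfrac12-4+\tfrac12\big)V=-\tfrac12\lambda V.
\]
Hence $D^+V\le-\lambda V/4$. In the variables $\eta,w,w'$ all coefficients of the plant are $O(g^n)$. The errors caused by the hold are therefore at most $V/2$ when $hg^n\le c_0$, where $c_0>0$ depends only on $n$. Taking $g=(c_0/h)^{1/n}$ gives $\lap\ge\frac14(c_0/h)^{1-1/n}$.
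\end{IEEEproof}

Thus arbitrarily fast stabilization is possible without homogeneity, but a rate $\lambda$ then requires a sampling frequency of order at least $\lambda^{n/(n-1)}$.

Next consider $\dot x_1=a_ix_1+b_ix_2$, $\dot x_2=u$, with $b_i\ne0$. The only candidate flag is $\{0\}\subset\{x_1=0\}\subset\R^2$. It satisfies \eqref{eq:flag} exactly when the $b_i$ have a common sign, whether or not the mode is measured. The equations $A_i\G-\G A_i+B_iY_i=A_i$, $\G B_i=0$ of~\cite{LPE} require instead that all ratios $a_i/b_i$ coincide. So these equations are not necessary for fixed-time stabilization. For $a_i=0$ and $b_i=\pm1$ they are solvable and both modes are controllable, but there is no flag. By Remark~\ref{rem:LPE} the common LMIs of~\cite{LPE} are then infeasible, so their feasibility does not follow from controllability of the modes.

Finally, the matrix $F$ in Theorem~\ref{thm:feedback} cannot be omitted. Let
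\[
\dot x_1=u_1,\qquad\dot x_2=x_1,\qquad\dot x_3=x_2\pm(x_1+u_2).
\]
The feedback $u_2=-x_1$ leaves a triple integrator, so Theorem~\ref{thm:feedback} applies. In a flag of the original plant, the average of the two modes forces the first nonzero subspace to be the $x_1$-axis. The next subspace must contain $(0,1,\pm1)$, but for the averaged mode it lies in $\{x_3=0\}$. Hence there is no flag, and $\lper=O(h^{-2/3})$. The exact cancellation does not survive the hold.

\section{Conclusions}
For switched linear plants under arbitrary switching and a zero-order hold, decay rates proportional to the sampling frequency are achievable exactly when a stabilizable homogeneous approximation exists. Under aperiodic sampling, these approximations also determine the leading constant. Without one, a factor of order at least $h^{-1/n}$ is lost, and this bound is attained. The common Kalman flag gives a decidable test for the two cases and, up to linear feedback, for stable homogenization of the closed loop. Efficient computation of the flag and of $c^*$, finer asymptotics under periodic sampling, and other hold devices are not treated here.

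\end{document}
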